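# An exact Gramian criterion for Riccati forgetting in time-varying linear-quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riccati recursion of discrete-time linear-quadratic control is considered for arbitrary time-varying data of state dimension $n$, without boundedness, uniformity or stationarity. At most $n$ series are built from open-loop Gramians. Each divergent series allows one state to be removed, which defines the next series. The two Gramians of the remaining system give necessary and sufficient conditions for existence and uniqueness of a positive semi-definite solution, bounded or not, and for a given sequence of terminal penalties to be forgotten. For non-singular state matrices, the Riemannian contraction rate tends to zero from every initial time if and only if all $n$ series diverge. In that case, the construction yields windows across which the recursion contracts by a factor that depends only on $n$.

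## I. Introduction

This paper concerns the linear-quadratic (LQ) problem

$$\min_{u}\sum_{k\in\mathbb N_0}x_k'Q_kx_k+u_k'R_ku_k,\qquad x_{k+1}=A_kx_k+B_ku_k, \tag{1}$$

with $x_0\in\mathbb R^n$ given, $Q_k\succeq0$ and $R_k\succ0$. With $G_k:=B_kR_k^{-1}B_k'$, dynamic programming leads to

$$P_k=\mathcal R_k(P_{k+1}),\qquad \mathcal R_k(P):=Q_k+A_k'P(I+G_kP)^{-1}A_k. \tag{2}$$

A *solution* is a positive semi-definite sequence that satisfies (2) for all $k\in\mathbb N_0$. It need not be bounded. A controller with finite preview must work instead with $\mathcal R_{k,N}(X):=\mathcal R_k\circ\cdots\circ\mathcal R_{N-1}(X)$ for some terminal penalty $X\succeq0$. It is therefore important to know when a solution exists, when it is unique, and when the terminal penalty is forgotten as $N\to\infty$.

The standard answers are sufficient conditions. They assume uniform controllability and observability [3], uniform stabilizability and detectability [4], [5], or stationary random data [6]. Filter stability without stabilizability is revisited in [7]. Building on [6], Sun and Cantoni [1] use lifting to bound the Riemannian contraction rate across a controllable and observable window, and they apply the bound to receding-horizon control in [2]. Without uniformity, however, strict contraction across every window does not imply forgetting.

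An exact answer is classical for $n=1$, $A_k=1$ and positive data. By the Seidel–Stern theorem on continued fractions, the solution is unique if and only if $\sum_k(Q_k+G_k)=\infty$ [8]. For $A_k=I$ and positive definite matrix data, Dyukarev [9] shows that convergence of this series characterizes the case of a non-singular gap between the extreme solutions. Divergence thus ensures forgetting in only one direction. Tests based on recessive solutions [10] are exact, but they require a solution of the recursion or of its Hamiltonian system. No exact open-loop test appears to be known for $n>1$.

Such a test is given here. When a Gramian series diverges, time is divided into blocks, and in each block an output feedback of bounded gain removes one state. The result is an LQ problem of lower dimension. Each of its stages is given in closed form by two neighbouring blocks. Repetition ends at a dimension $\nu\in\{0,\dots,n\}$, where the Riccati recursion is comparable to sums of Gramians.

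- Theorem 1 decides existence, uniqueness and forgetting from these sums, with no further assumption on (1).
- Theorem 2 shows, for non-singular $A_k$, that the contraction rate tends to zero from every initial time exactly when $\nu=0$. It also locates the windows of contraction, with constants that depend only on $n$.

Several ingredients have precedents. The removal of states resembles Silverman's structure algorithm [11]. Adapted partitions and series of block determinants are used for $2\times2$ canonical systems in [12]. The comparison of finite-cost trajectories follows an argument familiar from infinite networks [13]. The relation between contraction and the diameter of the image is developed in [14].

Section II collects comparison properties of the Riccati operator. The reduction in dimension is developed in Section III, and contraction is treated in Section IV. Section V contains an example, and Section VI concludes.

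*Notation.* A prime denotes transposition, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. A *window* $[a,b)$ is a non-empty interval of integers. The transition matrix is $\Phi_{b,a}:=A_{b-1}\cdots A_a$, with $\Phi_{a,a}:=I$, and $\Phi_{a,b}:=\Phi_{b,a}^{-1}$ when the inverse exists. Spaces of dimension zero are allowed, $\min\emptyset=\infty$, and $0\cdot\infty=0$.

## II. Riccati operator comparison properties

A *stage* is a triple $S=(A,G,Q)$ of compatible sizes, with $G,Q\succeq0$ and $A$ possibly rectangular. Its cost is

$$c_S(x,y):=\min\{x'Qx+|u|^2:\ y=Ax+G^{1/2}u\}.$$

Its Riccati operator $\mathcal R_S$ is defined as in (2), and satisfies

$$x'\mathcal R_S(P)x=\min_y\{c_S(x,y)+y'Py\}.$$

A *chain of order $r$* is a sequence $(S_k)_{k\in\mathbb N_0}$ of compatible stages whose state dimensions are at most $r$. Problem (1) is a chain of order $n$.

Over a window $J=[a,b)$, stacking the inputs gives $x_b=\Phi x_a+\Gamma u$ and $(Q_k^{1/2}x_k)_{k\in J}=\Xi x_a+\Delta u$. Here $\Gamma$ and $\Xi$ are the controllability and observability matrices. The $(i,j)$ block of $\Delta$ is $Q_i^{1/2}\Phi_{i,j+1}G_j^{1/2}$ for $i>j$, and zero otherwise. The least cost of moving from $x$ to $y$ is

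$$\min\{|\Xi x+\Delta u|^2+|u|^2:\ y=\Phi x+\Gamma u\}. \tag{3}$$

Completing the square as in [1] shows that (3) is the cost of the *lifted stage*

$$S_J:=\big(\Phi-\Gamma(I+\Delta'\Delta)^{-1}\Delta'\Xi,\ \ \Gamma(I+\Delta'\Delta)^{-1}\Gamma',\ \ \Xi'(I+\Delta\Delta')^{-1}\Xi\big),$$

whose Riccati operator is $\mathcal R_{a,b}$. For two stages, lifting is the associative product known from doubling algorithms [15]:

$$S_1*S_2=\big(A_2EA_1,\ G_2+A_2EG_1A_2',\ Q_1+A_1'Q_2EA_1\big),\qquad E=(I+G_1Q_2)^{-1}. \tag{4}$$

Dropping $\Delta$ gives the *Gramian stage* $\bar S_J:=(\Phi,\Gamma\Gamma',\Xi'\Xi)$. For an empty interval, both stages are $(I,0,0)$.

Write $S\approx_\Lambda\tilde S$ if $\Lambda^{-1}c_{\tilde S}\le c_S\le\Lambda c_{\tilde S}$, where $\Lambda\ge1$. Because costs add along trajectories, this relation passes to products of any length with the same $\Lambda$. It also gives $\Lambda^{-1}\mathcal R_{\tilde S}(X)\preceq\mathcal R_S(X)\preceq\Lambda\mathcal R_{\tilde S}(X)$.

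**Lemma 1.** Let $\Lambda=(1+\eta)^2$.

(a) If $\|\Delta\|_2\le\eta$, then $S_J\approx_\Lambda\bar S_J$.

(b) If $\|K\|_2\le\eta$, then $(A,G,Q)\approx_\Lambda(A-G^{1/2}KQ^{1/2},G,Q)$.

*Proof.* The maps $(v,u)\mapsto(v+\Delta u,u)$ and $(v,u)\mapsto(v,u+Kv)$, and their inverses, have norm at most $1+\eta$. Apply the first with $v=\Xi x$ in (3), and the second with $v=Q^{1/2}x$. ∎

A chain is *solvable* if its recursion has a solution. The following facts are standard consequences of monotonicity. A chain is solvable exactly when $\mathcal R_{k,N}(0)$ is bounded in $N$ for each $k$. The limit $P_k^-$ is then the least solution, and $x'P_k^-x$ is the optimal infinite-horizon cost from $(k,x)$. This cost is attained by the *optimal trajectory* $x_{k+1}=(I+G_kP^-_{k+1})^{-1}A_kx_k$.

**Definition 1.** The *defect* of a solvable chain is the largest rank of $P_k-P_k^-$ over all solutions $P$ and all $k$. *Boundary data* are pairs $(N_i,X_i)$ with $X_i\succeq0$ and $N_i\to\infty$. They are *forgotten* if $\mathcal R_{k,N_i}(X_i)\to P_k^-$ for every $k$.

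Finitely many of the pairs may always be discarded. Let $\mathcal F$ be the vector space of state sequences, defined for all large $k$, with $\sum_kc_{S_k}(x_k,x_{k+1})<\infty$. Sequences that eventually agree are identified.

**Proposition 1.**

(a) Let $b_0<b_1<\cdots$. A chain is solvable if and only if the lifted chain $(S_{[b_j,b_{j+1})})_j$ is. In that case their defects agree. Further, $(N_i,X_i)$ are forgotten by the chain if and only if $(j_i,\mathcal R_{b_{j_i},N_i}(X_i))$ are forgotten by the lifted chain, where $b_{j_i}\le N_i<b_{j_i+1}$.

(b) Suppose two solvable chains have the same state dimensions and the same space $\mathcal F$. Suppose that for some $\Lambda\ge1$, all $k\le N$ and all $X\succeq0$,

$$\mathcal R_{k,N}(X)\preceq\Lambda\big(\tilde{\mathcal R}_{k,N}(X)+P_k^-\big),\qquad \tilde{\mathcal R}_{k,N}(X)\preceq\Lambda\big(\mathcal R_{k,N}(X)+\tilde P_k^-\big). \tag{5}$$

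Then their defects agree. If $\Lambda^{-1}\tilde X_i\preceq X_i\preceq\Lambda\tilde X_i$, then the first chain forgets $(N_i,X_i)$ if and only if the second forgets $(N_i,\tilde X_i)$.

See Appendix A for the proof. In particular, if $S_k\approx_\Lambda\tilde S_k$ for all $k$, then solvability of either chain implies that of the other, and part (b) applies.

## III. Lifting to a lower dimension

Fix a chain of order $r\ge1$ and a window $J=[a,b)$. If some $A_k$ with $k\in J$ has rank less than $r$, set $s(J):=\infty$. Otherwise, define the Gramians

$$W^o_J:=\sum_{i\in J}\Phi_{i,a}'Q_i\Phi_{i,a},\qquad W^c_J:=\sum_{j\in J}\Phi_{a,j+1}G_j\Phi_{a,j+1}',$$

and set

$$s(J):=\operatorname{tr}(W^o_JW^c_J)=\sum_{i,j\in J}\big\|Q_i^{1/2}\Phi_{i,j+1}G_j^{1/2}\big\|_F^2. \tag{6}$$

Call $J$ *light* if $s(J)\le1/4$. The blocks of $\Delta$ occur in (6), so Lemma 1 gives

$$S_J\approx_{9/4}\bar S_J\quad\text{for light }J. \tag{7}$$

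**Definition 2.** The *series* of the chain *converges* if $\sup_bs([a,b))<\infty$ for some $a$. Otherwise it *diverges*. The series of a chain of order zero is deemed to converge.

When the series diverges, the *reduced chain* is built in three steps.

1. *Partition.* Set $a_0=0$, and let $a_{j+1}$ be the least $b>a_j$ with $s([a_j,b))>1/4$. Call $[a_j,a_{j+1})$ the $j$-th *block*, and set
$$(\hat A_j,\hat G_j,\hat Q_j):=\bar S_{[a_j,a_{j+1}-1)}*S_{a_{j+1}-1}.$$

2. *Feedback.* If $\operatorname{rank}\hat A_j<r$, set $K_j=0$. Otherwise, let $\sigma$ be the largest singular value of $\hat Q_j^{1/2}\hat A_j^{-1}\hat G_j^{1/2}$. Choose unit vectors $v,w$ such that this matrix maps $v$ to $\sigma w$, and set $K_j=vw'/\sigma$. In either case, factor
$$\hat A_j-\hat G_j^{1/2}K_j\hat Q_j^{1/2}=L_jM_j,$$
with $L_j$ injective and $M_j$ surjective.

3. *Regrouping.* Set $U_j:=(M_j,0,\hat Q_j)$ and $D_j:=(L_j,\hat G_j,0)$. With $E_j:=(I+\hat G_j\hat Q_{j+1})^{-1}$, the $j$-th reduced stage is
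$$D_j*U_{j+1}=\big(M_{j+1}E_jL_j,\ \ M_{j+1}E_j\hat G_jM_{j+1}',\ \ L_j'\hat Q_{j+1}E_jL_j\big). \tag{8}$$

Any choice of singular vectors and factorizations is allowed.

**Lemma 2.** The reduced chain is well defined and has order $r-1$. For every $j$,

$$S_{[a_j,a_{j+1})}\approx_{28r}U_j*D_j. \tag{9}$$

The proof is in Appendix B.

Boundary data are reduced along with the chain. If $a_j\le N<a_{j+1}$ and $j\ge1$, then $(N,X)$ is replaced by

$$\big(j-1,\ \mathcal R_{D_{j-1}}\circ\mathcal R_{\bar S_{[a_j,N)}}(X)\big). \tag{10}$$

Starting from (1), repeat the reduction for as long as the series diverges. The first chain with a convergent series is the *residual chain*, and its order is denoted by $\nu$. Thus, $\nu=0$ means that all $n$ series diverge.

For $\nu\ge1$, the tails of the convergent double series (6) tend to zero. Fix $a$ such that every window $[a,N)$ of the residual chain is light. Let $O_N:=W^o_{[a,N)}$ and $C_N:=W^c_{[a,N)}$ be its Gramians, and let

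$$\mathcal V:=\{p\in\mathbb R^\nu:\ \sup_Np'C_Np<\infty\}.$$

For $\nu=0$, these matrices are empty and $\mathcal V=\{0\}$, so the conditions in (i), (iii) and (iv) below hold trivially.

**Theorem 1.** For arbitrary data in (1), the following holds.

(i) Recursion (2) has a solution if and only if $\sup_N\operatorname{tr}O_N<\infty$.

When a solution exists, the following also hold.

(ii) The defect equals $\dim\mathcal V$.

(iii) Given boundary data, let $(N_i,Y_i)$ be the result of applying (10) at each reduction. Let $Z_i:=\Phi_{N_i,a}'Y_i\Phi_{N_i,a}$, with the transition matrix of the residual chain. The data are forgotten if and only if
$$Z_i(I+C_{N_i}Z_i)^{-1}\to0.$$

(iv) The solution is unique if and only if all boundary data are forgotten, and this holds if and only if $\mathcal V=\{0\}$.

*Proof.* First consider one reduction, which consists of the following moves.

- Lift the chain along $(a_j)$.
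- Replace each lifted stage by $U_j*D_j$, using (9). Replace each terminal penalty $\mathcal R_{a_j,N}(X)$ by $\mathcal R_{\bar S_{[a_j,N)}}(X)$, using (7).
- Regard $(U_j*D_j)_j$ as the lifting of $(U_0,D_0,U_1,D_1,\dots)$ along the even times, and pass to its lifting along the odd times. This gives (8) and (10).

By Proposition 1, each move preserves solvability, the defect and forgetting. It therefore suffices to treat the residual chain, and the case $\nu=0$ is immediate.

For $\nu\ge1$, discard the stages before $a$, and change coordinates by $\Phi_{k,a}$ so that $A_k=I$. The boundary data become $(N_i,Z_i)$. Let $O_{k,N}$ and $C_{k,N}$ be the sums of $Q_l$ and $G_l$ over $l\in[k,N)$. By (7),

$$\tfrac49\big(O_{k,N}+\mathcal R^0_{k,N}(X)\big)\preceq\mathcal R_{k,N}(X)\preceq\tfrac94\big(O_{k,N}+\mathcal R^0_{k,N}(X)\big), \tag{11}$$

where $\mathcal R^0_{k,N}(X):=X(I+C_{k,N}X)^{-1}$. Taking $X=0$ proves (i).

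Suppose now that $O_N$ is bounded. The operators $\mathcal R^0_{k,N}$ belong to the chain $(I,G_k,0)$, whose least solution is zero. This chain has the same space $\mathcal F$ as the residual chain, because on $[k,N)$,

$$|\Xi x_k+\Delta u|\le(x_k'O_{k,N}x_k)^{1/2}+|u|/2.$$

Further, (11) gives $O_{k,N}\preceq\frac94P_k^-$, and hence (5). So it suffices to prove (ii) and (iii) for the chain $(I,G_k,0)$.

Any solution for this chain satisfies $P_k=P_N(I+C_{k,N}P_N)^{-1}$. This implies $P_kC_{k,N}P_k\preceq P_k$ for all $N$, so the range of $P_k$ lies in $\mathcal V$. Conversely, if the columns of $V$ form a basis of $\mathcal V$, then

$$P_k=V\Big(I+\sum_{l\ge k}V'G_lV\Big)^{-1}V'$$

is a solution of rank $\dim\mathcal V$. This proves (ii).

Forgetting means that $T_i:=\mathcal R^0_{k,N_i}(Z_i)\to0$ for every $k\ge a$. The case $k=a$ is the condition in (iii). It implies the other cases, because

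$$\mathcal R^0_{a,N_i}(Z_i)=T_i(I+C_{a,k}T_i)^{-1}\succeq T_i\big(I+\|C_{a,k}\|_2T_i\big)^{-1}.$$

Finally, by (ii), uniqueness is equivalent to $\mathcal V=\{0\}$. In that case, monotonicity and compactness of the unit sphere give $\lambda_{\min}(C_N)\to\infty$. All data are then forgotten, since $Z(I+C_NZ)^{-1}\preceq C_N^{-1}$. On the other hand, any solution $P\ne P^-$ supplies data $(N,P_N)$ that are not forgotten. ∎

Under rank conditions alone, $\nu$ has a direct meaning.

**Corollary 1.** Suppose every $A_k$ in (1) is non-singular. Suppose that for each $k$, some window $[k,N)$ has $\Gamma$ of full row rank and $\Xi$ of full column rank. Then (2) has a solution, and the defect equals $\nu$.

*Proof.* For each $k$ and all large $N$, the matrices $G$ and $Q$ of $S_{[k,N)}$ are positive definite. Equivalently, its cost is finite everywhere and $\min_yc(x,y)>0$ for $x\ne0$. This property is preserved by $\approx_\Lambda$. By (4), it passes to the reduced chain, because $L_j$ is injective and $M_j$ is surjective. Hence $O_N,C_N\succ0$ for large $N$. Both sequences are non-decreasing and $\operatorname{tr}(O_NC_N)\le1/4$, so both are bounded. Theorem 1 now applies with $\mathcal V=\mathbb R^\nu$. ∎

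**Remark 1.** Let $A_k=I$ and $G_k,Q_k\succ0$. Alternate approximants of the matrix continued fraction $Q_0+(G_0+(Q_1+\cdots)^{-1})^{-1}$ converge to the least and greatest solutions at time zero. The rank of the difference of two solutions is constant in time, so the two limits differ by a matrix of rank $\nu$. The fraction therefore converges exactly when $\nu=0$. For $n=1$, (6) is $(\sum Q_i)(\sum G_j)$, and the Seidel–Stern theorem is recovered.

## IV. Lifting to a uniform contraction

For a stage $S=(A,G,Q)$, let $\beta(S)$ be the least $\beta\ge1$ such that

$$c_S(x,0)\le\beta\,x'Qx=\beta\min_yc_S(x,y)\quad\text{for all }x,$$

with $\beta(S)=\infty$ if there is none. Set $\theta(S):=1-1/\beta(S)\in[0,1]$.

For non-singular $A$, let $\rho(S)$ be the least Lipschitz constant of $\mathcal R_S$ on the positive definite matrices, in the Riemannian distance $\delta(X,Y)=\|\log(Y^{-1/2}XY^{-1/2})\|_F$.

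**Lemma 3.**

(a) $\theta(S_1*S_2)\le\theta(S_1)\theta(S_2)$. In particular, adding stages on either side cannot increase $\beta$.

(b) If $S\approx_\Lambda\tilde S$, then $\beta(S)\le\Lambda^2\beta(\tilde S)$.

(c) If $J$ is a light window in a chain of order $r\ge1$, then $\beta(S_J)>2$.

(d) If $A$ is non-singular, then $\rho(S)\le\theta(S)$, and $\rho(S)\le1/6$ implies $\beta(S)\le2$.

Appendix C contains the proof.

When $\nu=0$, let $\tau_r(j)$ be the start of the $j$-th block of the chain of order $r$. Define

$$t_j:=\tau_n\circ\cdots\circ\tau_1(j),\qquad \kappa:=(28n)^{2n}.$$

Then $0=t_0<t_1<\cdots$ are times in the original problem.

**Theorem 2.** Suppose every $A_k$ in (1) is non-singular. Then $\lim_{N\to\infty}\rho(S_{[k,N)})=0$ for every $k$ if and only if $\nu=0$. In that case, for every $j$:

(a) $\rho(S_{[t_j,t_{j+n})})\le1-1/\kappa$;

(b) the interval $[t_j,t_{j+1})$ contains fewer than $(70n)^{2n}$ disjoint windows $J$ with $\rho(S_J)\le1/6$.

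*Proof.* Put $\Lambda=28n$, and mark the order of a chain by a superscript.

Suppose $\nu=0$. By (8) and (9), for $j<l$,

$$S^{(r)}_{[\tau_r(j),\tau_r(l+1))}\approx_\Lambda U_j*S^{(r-1)}_{[j,l)}*D_l. \tag{12}$$

For $r=1$, the stage $U_j*D_j$ has zero state matrix, and so has $\beta=1$. Every block of order one therefore has $\beta\le\Lambda^2$.

Let $h_r=\tau_r\circ\cdots\circ\tau_1$. Since $h_{r-1}(l)+1\le h_{r-1}(l+1)$, induction with (12) and Lemma 3(a),(b) gives

$$\beta\big(S^{(r)}_{[h_r(j),h_r(j+r))}\big)\le\Lambda^{2r}.$$

In particular, without any use of non-singularity,

$$\beta(S_{[t_j,t_{j+n})})\le\kappa. \tag{13}$$

Part (a) and the limit follow from Lemma 3(a),(d).

For the remaining claims, call a window *good* if its lifted stage has $\beta\le2$. The following holds for each reduction.

*Claim. If $[a_j,a_l)$ contains $p$ disjoint good windows, then $[j,l)$ contains at least $\lfloor p/(6\Lambda^2)\rfloor$ disjoint good windows of the reduced chain.*

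To prove this, order the windows, and let the $i$-th start in block $u_i$ and end in block $v_i-1$. By Lemma 3(c), it is not light, so it contains the last stage of block $u_i$. Hence $u_{i+1}\ge u_i+1$. Also, $u_{i+1}\ge v_i-1$. It follows that $u_2\ge j+1$ and $u_{i+3}-1\ge v_i$.

The reduced windows $[u_i-1,v_i)$, for $i=2,5,8,\dots$, are therefore disjoint and lie in $[j,l)$. The lifted stage of each contains the factor $U_{u_i}*D_{u_i}*\cdots*U_{v_i-1}*D_{v_i-1}$. By (9) and Lemma 3(a),(b), it has $\beta\le2\Lambda^2$. A window spanning $2\Lambda^2$ of these has

$$\theta\le\big(1-1/(2\Lambda^2)\big)^{2\Lambda^2}<1/2,$$

and so is good. This proves the claim.

For (b), windows with $\rho\le1/6$ are good by Lemma 3(d). Applying the claim $n-1$ times takes $[t_j,t_{j+1})$ to a single block of order one. Every good window in that block contains its last stage, so no two are disjoint. Hence $p<2(6\Lambda^2)^{n-1}\le(70n)^{2n}$.

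Finally, suppose $\rho(S_{[k,N)})\to0$ for every $k$. Then the original chain has arbitrarily many disjoint good windows, and by the claim so does the residual chain. If $\nu\ge1$, all its windows starting at or after $a$ are light. This contradicts Lemma 3(c), so $\nu=0$. ∎

**Remark 2.** The Kalman covariance update $\Sigma\mapsto G+A\Sigma(I+Q\Sigma)^{-1}A'$ is the Riccati operator of $(A',Q,G)$. By (4), this transposition reverses products. It also preserves $\beta$, since $\beta-1$ is the least $\lambda\ge0$ with $(p'Ax)^2\le\lambda(p'Gp)(x'Qx)$ for all $p,x$. Theorem 2 therefore holds for the forward filtering recursion as well.

The times $t_j$ provide a unit for the prediction horizon in which performance does not depend on the size of the data. The argument below is a form of relaxed dynamic programming [16].

**Corollary 2.** Suppose $\nu=0$, with $A_k$ possibly singular, and let $J_i=[t_{in},t_{(i+1)n})$. Choose $q$ such that $\epsilon:=(1-1/\kappa)^{q-1}<1/(3\kappa)$. At the start of each $J_i$, solve the LQ problem over $J_i\cup\dots\cup J_{i+q-1}$ with any positive semi-definite terminal penalty, and apply the resulting input over $J_i$. The total cost is then at most $x_0'P_0^-x_0/(1-3\kappa\epsilon)$.

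*Proof.* Let $\ell_i$ be the cost incurred on $J_i$, and let $V_i$ be the optimal infinite-horizon cost from the state at its start. By (13), $V_i\le\kappa\ell_i$.

Across $q-1$ or more of these windows, $\theta\le\epsilon$. The value for any terminal penalty then lies between $(1-\epsilon)c(x,0)$ and $c(x,0)$, where $c$ is the lifted cost. Comparing the chosen penalty with $P^-$ gives

$$\ell_i+(1-\epsilon)V_{i+1}\le V_i/(1-\epsilon).$$

Together with $V_i\le\kappa\ell_i$, this yields $(1-3\kappa\epsilon)\ell_i\le(1-\epsilon)^2(V_i-V_{i+1})$. Summing over $i$ completes the proof. ∎

## V. Example

In the following family, the first series diverges and the second has a closed form.

**Proposition 2.** Let $n=2$, $A_k=I$ and $G_k=Q_k$, with $\operatorname{tr}Q_k\le1$ and $\sum_k\operatorname{tr}Q_k=\infty$. Divide $\mathbb N_0$ into consecutive windows over which the sums $W_j$ of the $Q_k$ have trace in $[1,2]$. Then (2) has a solution. The defect is zero if $\sum_j\det(W_j+W_{j+1})=\infty$, and one otherwise.

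The calculation is in Appendix D. For a concrete instance, let $0<\alpha<1$ and $0\le\gamma<1$, and take

$$B_k=w_k^{1/2}\begin{bmatrix}\cos k^\alpha\\ \sin k^\alpha\end{bmatrix},\qquad Q_k=B_kB_k',\qquad R_k=1,\qquad w_k=(k+1)^{-\gamma}.$$

The data are bounded. Every two-step window is controllable and observable, so it is a strict contraction by [1, Theorem 1]. Both Gramians diverge in every direction.

Near time $k$, two adjacent windows of Proposition 2 contain of order $k^\gamma$ indices, and at least two. Their weights are comparable, and their angle increments are of order $k^{\alpha-1}$. By the Cauchy–Binet formula, with the sum taken over these indices,

$$\det(W_j+W_{j+1})=\sum_{i<l}w_iw_l\sin^2(i^\alpha-l^\alpha).$$

This is of order $\min\{1,k^{2(\alpha+\gamma-1)}\}$. There are of order $k^{-\gamma}$ windows per time step, so the series behaves as $\sum_kk^{-\gamma}\min\{1,k^{2(\alpha+\gamma-1)}\}$. Hence

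$$\text{the solution is unique}\iff2\alpha+\gamma\ge1.$$

By Corollary 1 and Theorem 2, this is also the exact condition for the contraction rate to tend to zero from every initial time.

For $\alpha=1/4$ and $\gamma=0$, some boundary data are not forgotten. Changing $\gamma$ to $1/2$ weakens both the actuator and the state penalty, yet all boundary data are then forgotten. No criterion that is monotone in $(G_k,Q_k)$ can therefore be exact for $n=2$.

## VI. Conclusion

For arbitrary LQ data, existence, uniqueness and forgetting are decided by at most $n$ Gramian series and the two Gramians of the residual chain. For non-singular state matrices, divergence of all $n$ series is the exact condition for the Riemannian contraction rate to vanish from every initial time.

The quantitative statements have two limitations. Their constants grow as $n^{O(n)}$ and are not claimed to be sharp. Also, Theorem 2(b) limits the number of contracting windows, and does not bound the rate across a single window from below.

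## References

[1] J. Sun and M. Cantoni, "On Riccati contraction in time-varying linear-quadratic control," arXiv:2305.06003, 2023.

[2] J. Sun and M. Cantoni, "On receding-horizon approximation in time-varying optimal control," arXiv:2305.06010, 2023.

[3] R. E. Kalman, "Contributions to the theory of optimal control," *Bol. Soc. Mat. Mexicana*, vol. 5, 1960.

[4] B. D. O. Anderson and J. B. Moore, "Detectability and stabilizability of time-varying discrete-time linear systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[5] G. De Nicolao, "On the time-varying Riccati difference equation of optimal filtering," *SIAM J. Control Optim.*, vol. 30, 1992.

[6] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, 1993.

[7] J. B. Rawlings, T. Quah and M. A. Müller, "On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective," arXiv:2609.18925, 2026.

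[8] L. Lorentzen and H. Waadeland, *Continued Fractions with Applications*. North-Holland, 1992.

[9] Yu. M. Dyukarev, "Indeterminacy criteria for the Stieltjes matrix moment problem," *Math. Notes*, vol. 75, 2004.

[10] C. D. Ahlbrandt and A. C. Peterson, *Discrete Hamiltonian Systems*. Kluwer, 1996.

[11] L. M. Silverman, "Inversion of multivariable linear systems," *IEEE Trans. Autom. Control*, vol. 14, 1969.

[12] R. Bessonov and S. Denisov, "A spectral Szegő theorem on the real line," *Adv. Math.*, vol. 359, 2020.

[13] P. M. Soardi, *Potential Theory on Infinite Networks*. Springer, 1994.

[14] C. Liverani and M. P. Wojtkowski, "Generalization of the Hilbert metric to the space of positive definite matrices," *Pacific J. Math.*, vol. 166, 1994.

[15] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[16] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Autom. Control*, vol. 53, 2008.

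## Appendix A. Proof of Proposition 1

Consider a solvable chain. For $x\in\mathcal F$, let $T_k(x)$ be its cost from time $k$ onward. Then

$$x_k'P_k^-x_k\le T_k(x)\to0. \tag{14}$$

Forgetting and rank are first expressed in terms of $\mathcal F$.

*Forgetting.* The data $(N_i,X_i)$ are forgotten if and only if

$$\lim_{l\to\infty}\limsup_{i\to\infty}x_l'\mathcal R_{l,N_i}(X_i)x_l=0\quad\text{for all }x\in\mathcal F. \tag{15}$$

Necessity follows from (14). For sufficiency, let $x$ be the optimal trajectory from $(k,\xi)$. For $k\le l\le N_i$,

$$\xi'\mathcal R_{k,N_i}(0)\xi\le\xi'\mathcal R_{k,N_i}(X_i)\xi\le\xi'P_k^-\xi+x_l'\mathcal R_{l,N_i}(X_i)x_l.$$

Let $i\to\infty$ and then $l\to\infty$.

*Rank.* For any solution $P$ and any state sequence,

$$x_k'P_kx_k\le c_{S_k}(x_k,x_{k+1})+x_{k+1}'P_{k+1}x_{k+1}. \tag{16}$$

Equality holds for $P^-$ along optimal trajectories, so $x_k'(P_k-P_k^-)x_k$ is non-decreasing along them. These trajectories depend linearly on their initial state. Hence $\operatorname{rank}(P_k-P_k^-)$ is non-decreasing in $k$. Denote its final value by $e(P)$, and define the subspace

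$$\mathcal N(P):=\{x\in\mathcal F:\ x_k'P_kx_k\to0\}.$$

Then $\mathcal N(P)$ has codimension $e(P)$ in $\mathcal F$, as follows.

For large $k$, the optimal trajectories that start in the range of $P_k-P_k^-$ form a space of dimension $e(P)$. It meets $\mathcal N(P)$ only at zero, so the codimension is at least $e(P)$.

Conversely, take any subspace of $\mathcal F$ of dimension $e(P)+1$, with a basis defined from a common time onward. On this subspace, the quadratic forms $f_k(x):=x_k'P_kx_k-T_k(x)$ are non-decreasing in $k$, by (16). For each $k$, some unit vector of the subspace satisfies $(P_k-P_k^-)x_k=0$, and hence $f_k(x)\le0$ by (14). The subsets $\{f_k\le0\}$ of the unit sphere are thus compact, nested and non-empty. A common point lies in $\mathcal N(P)$. So the codimension is at most $e(P)$.

*Part (a).* Restriction to the times $b_j$ is a bijection between the solutions of the two chains, with inverse given by running (2) backward. It preserves the least solution and the final rank $e(P)$. Convergence to $P_k^-$ at all times $k=b_j$ implies convergence at every $k$, by continuity of the Riccati operators. The statement on boundary data follows.

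*Part (b).* The variational formula gives $\tilde{\mathcal R}_{k,N}(\Lambda X)\preceq\Lambda\tilde{\mathcal R}_{k,N}(X)$. Hence (5) implies

$$\mathcal R_{k,N_i}(X_i)\preceq\Lambda^2\big(\tilde{\mathcal R}_{k,N_i}(\tilde X_i)+P_k^-\big),$$

and symmetrically. By (14), condition (15) holds for one chain if and only if it holds for the other.

Next, let $\tilde P$ be a solution for the second chain. By (5), $\mathcal R_{k,N}(\tilde P_N)$ is bounded in $N$ for each $k$. A diagonal subsequence converges to a solution $P$ for the first chain, with

$$P_k\preceq\Lambda(\tilde P_k+P_k^-),\qquad\tilde P_k\preceq\Lambda(P_k+\tilde P_k^-).$$

By (14), $\mathcal N(P)=\mathcal N(\tilde P)$, and so $e(P)=e(\tilde P)$. Exchanging the chains shows that the defects agree. ∎

## Appendix B. Proof of Lemma 2

A block without its last stage is light or empty. Thus (7) gives

$$S_{[a_j,a_{j+1})}\approx_{9/4}(\hat A_j,\hat G_j,\hat Q_j).$$

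By (4), $U_j*D_j=(L_jM_j,\hat G_j,\hat Q_j)$. If $\operatorname{rank}\hat A_j<r$, nothing more is needed.

Otherwise, drop the index $j$, and denote the two factors in step 1 by $S_1$ and $S_2$. Both have non-singular $r\times r$ state matrices, and together they have the Gramians of the block. The quantities $s$ and

$$z:=\|\hat Q^{1/2}\hat A^{-1}\hat G^{1/2}\|_F$$

are unchanged by changes of state coordinates. So assume $A_1=A_2=I$. The block matrix $H$ with entries $H_{il}=Q_i^{1/2}G_l^{1/2}$, for $i,l\in\{1,2\}$, then has $\|H\|_F^2=s>1/4$.

By (4), with $E=(I+G_1Q_2)^{-1}$,

$$z^2=\operatorname{tr}\big[(Q_1+Q_2E)(G_1+E^{-1}G_2)(I+Q_2G_1)\big].$$

Expanding, and using $EG_1(I+Q_2G_1)=G_1$, gives

$$\begin{aligned}z^2={}&\|H_{11}\|_F^2+\|H_{21}\|_F^2+\|H_{22}\|_F^2+\|H_{12}+H_{11}H_{21}'H_{22}\|_F^2\\&+\|H_{11}H_{21}'\|_F^2+\|H_{21}'H_{22}\|_F^2.\end{aligned}$$

Thus, adding $H_{11}H_{21}'H_{22}$ to the $(1,2)$ block of $H$ produces a matrix of Frobenius norm at most $z$. The added term has norm at most $z^3$. Therefore $1/2<z+z^3$, which forces $z>2/5$.

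It follows that $\sigma>2/(5\sqrt r)$, so $K$ is defined and $\|K\|_2<\frac52\sqrt r$. Lemma 1(b) now gives (9), because $\frac94(1+\frac52\sqrt r)^2\le28r$.

Finally, $\hat A-\hat G^{1/2}K\hat Q^{1/2}$ annihilates the non-zero vector $\hat A^{-1}\hat G^{1/2}v$. Its rank, which is the state dimension of the reduced chain at time $j$, is therefore at most $r-1$. ∎

## Appendix C. Proof of Lemma 3

(a) Write $c_i$ and $\theta_i$ for the quantities belonging to $S_i$, and let $c_*:=c_{S_1*S_2}(x,0)$. Note that $c_*\le c_1(x,0)$. For all $y,z$,

$$\begin{aligned}c_1(x,y)+c_2(y,z)&\ge(1-\theta_2)\big(c_1(x,y)+c_2(y,0)\big)+\theta_2c_1(x,y)\\&\ge(1-\theta_2)c_*+\theta_2(1-\theta_1)c_*\\&=(1-\theta_1\theta_2)c_*.\end{aligned}$$

Minimize over $y$ and $z$.

(b) Each side of the inequality that defines $\beta$ changes by a factor of at most $\Lambda$.

(c) Fix $x\ne0$, and put $q=x'W^o_Jx$. The zero input gives $\min_yc_{S_J}(x,y)\le q$. If $x$ is outside the range of $W_J^c$, then $c_{S_J}(x,0)=\infty$ by (7).

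Otherwise, let $u\ne0$ be the least-norm solution of $x=(W_J^c)^{1/2}u$. Then $q\le s(J)|u|^2\le|u|^2/4$, and (7) gives

$$c_{S_J}(x,0)\ge\tfrac49(q+|u|^2)>2q.$$

(d) The distance $\delta$ is the geodesic distance for the norm $\|P^{-1/2}ZP^{-1/2}\|_F$ on symmetric directions $Z$ at $P$ [6]. The derivative of $\mathcal R_S$ at $P$ is $Z\mapsto F'ZF$, where $F=(I+GP)^{-1}A$. Its induced norm is $\|P^{1/2}F\mathcal R_S(P)^{-1/2}\|_2^2$. Hence $\rho(S)$ is the least $\rho$ such that

$$(Fx)'P(Fx)\le\rho\,x'\mathcal R_S(P)x \tag{17}$$

for all $x$ and all $P\succ0$. By continuity, (17) extends to $P\succeq0$.

The optimal successor of $x$ is $Fx$, so

$$x'\mathcal R_S(P)x-(Fx)'P(Fx)=c_S(x,Fx)\ge(1-\theta)c_S(x,0)\ge(1-\theta)\,x'\mathcal R_S(P)x.$$

This proves $\rho\le\theta$.

Now suppose $\rho\le1/6$, and take $P=pp'$ in (17). With $h=(p'Ax)^2$, $g=p'Gp$ and $q=x'Qx$,

$$\frac{h}{(1+g)^2}\le\frac16\Big(q+\frac h{1+g}\Big).$$

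If $g>0$, scaling $p$ so that $g=1$ gives $h\le q$. If $g=0$, scaling $p$ without bound gives $h=0$. Therefore $(p'Ax)^2\le(p'Gp)\,q$ for all $p$. This means that $Ax=G^{1/2}u$ for some $u$ with $|u|^2\le q$, and so $c_S(x,0)\le2q$. ∎

## Appendix D. Proof of Proposition 2

Here $\asymp$ denotes comparison up to absolute constants. Let $\mu_j$ be the smaller eigenvalue of $W_j$, with unit eigenvector $f_j$. The larger eigenvalue lies in $[1/2,2]$.

Each window has $s=\|W_j\|_F^2\le4$. By Lemma 1, with a feedback of gain at most $2$, the lifted stages are uniformly equivalent to $(f_jf_j',W_j,W_j)$. Regrouping as in (8), with $E_j=(I+W_jW_{j+1})^{-1}$, gives the scalar chain

$$(d_j,g_j,q_j)=\big(f_{j+1}'E_jf_j,\ \ f_{j+1}'E_jW_jf_{j+1},\ \ f_j'W_{j+1}E_jf_j\big).$$

By Proposition 1, it has the same solvability and defect as the original chain.

Let $\psi_j$ be the angle between $f_j$ and $f_{j+1}$, and set $\eta_j=\mu_j+\mu_{j+1}+\sin^2\psi_j$. For any unit vector $f$, one has $f'W_jf\asymp\mu_j+\sin^2\angle(f,f_j)$. Since $W_j\preceq2I$, it follows that

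$$g_j\asymp\mu_j+\sin^2\psi_j,\qquad q_j\asymp\mu_{j+1}+\sin^2\psi_j,\qquad\det(W_j+W_{j+1})\asymp\eta_j.$$

With $Y=W_{j+1}^{1/2}W_j^{1/2}$,

$$E_j=I-W_j^{1/2}Y'(I+YY')^{-1}W_{j+1}^{1/2}.$$

Hence $|d_j|=|\cos\psi_j|+O(\sqrt{g_jq_j})=1+O(\eta_j)$. In particular, $d_j$ is bounded.

If $\sum\eta_j<\infty$, then the tail products of the $|d_j|$ converge to non-zero limits, and both scalar Gramians are bounded. Theorem 1 gives solvability and defect one.

Conversely, suppose the scalar series converges. If $g_j$ or $q_j$ eventually vanishes, then so does $\eta_j$. Otherwise, both scalar Gramians are bounded, and the Cauchy–Schwarz inequality gives, on a tail,

$$\sum_j\frac{\sqrt{q_jg_j}}{|d_j|}<\infty,\qquad\sum_j\frac{\sqrt{q_{j-1}g_j}}{|d_{j-1}d_j|}<\infty.$$

Up to constants, these sums dominate $\sum\sin^2\psi_j$ and $\sum\mu_j$, respectively. In either case, $\sum\eta_j<\infty$.

Thus, if $\sum\eta_j=\infty$, the scalar series diverges, and Theorem 1 gives solvability and defect zero. ∎
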